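# Lossless Attention via Tied Subspaces: Can the Compression Step Be Undone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The white-box transformer CRATE of Yu et al. (2023) compresses tokens with an attention block whose query, key and value matrices coincide. Its decoder is meant to undo this block approximately. We ask whether an exact inverse exists. Dot-product attention is not Lipschitz, so the usual criterion for invertible residual layers applies at no step size. Nevertheless, we prove that the block with orthonormal heads is a diffeomorphism of the whole space of $n$-token inputs for step sizes up to $1/(4\log(en))$, in every dimension and at every temperature. The order $1/\log n$ is optimal, and a parallel decoder converges geometrically from every initialization. For causal attention we determine the critical step size exactly; it is asymptotic to $16/\log n$. We also prove a converse. A nondegenerate unmasked multi-head attention layer is invertible at small step sizes if and only if it is a CRATE block whose output matrix is block triangular, with positive scalar diagonal blocks, in the coordinates of its heads. Invertibility alone therefore forces the weight tying of CRATE.

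## 1 Introduction

### 1.1 The Decoding Problem

Yu et al. (2023) derive a transformer by unrolling an optimization scheme for the sparse rate reduction. The compression half of each layer is a multi-head subspace self-attention (MSSA) block,

$$Z\longmapsto Z+\eta\sum_{k=1}^K W_k\,(U_k^*Z)\operatorname{softmax}\big((U_k^*Z)^*(U_k^*Z)\big),\qquad Z\in\mathbb R^{d\times n}. \tag{1}$$

The matrix $U_k\in\mathbb R^{d\times p}$ supplies the queries, keys and values of head $k$. In the derivation, $W_k=U_k$ and the $U_k$ are orthonormal bases of incoherent subspaces. In the implementation, the $W_k$ are trained freely.

To build a decoder, Yu et al. regard (1) as one step of a denoising flow and reverse the sign of $\eta$. They note that this gives only an approximate inverse. Reversibility of a flow does not imply that a finite step is one-to-one, so a prior question remains:

> *Does the compression step lose information, and what do tied weights and orthogonal subspaces have to do with the answer?*

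### 1.2 Review of Existing Approaches

**Invertibility through Lipschitz bounds.** The map $\mathrm{Id}+\eta F$ is invertible when $\eta\operatorname{Lip}(F)<1$ (Behrmann et al., 2019). The work closest to ours is Kim et al. (2021). They prove that dot-product attention, including the tied case, has infinite Lipschitz constant. They replace it by a distance-based attention with constant $O(\log n)$ in the maximum norm, and point out that their argument leaves the invertibility of dot-product attention undecided. Vuckovic et al. (2021) and Zha et al. (2021) also give sufficient conditions through Lipschitz bounds. *We reach step sizes of order $1/\log n$ without changing the dot product or bounding the input.*

**Injectivity on discrete inputs.** Nikolaou et al. (2025) show that almost every causal transformer is injective on the finite set of prompts. Jiang and Haghtalab (2025) study surjectivity of transformer components. *We study bijectivity on all real inputs, and find that generic weights fail.*

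**The dynamics of tied attention.** Hu et al. (2024) observe that (1) can increase the coding rate it was designed to decrease, and study its sign-reversed variant. Geshkovski et al. (2023) and Alcalde et al. (2024) show that tokens cluster toward extremal "leaders". *We use a quantitative form of this picture: under tied attention, a token can give appreciable weight to a distant token only if that token has larger norm.*

### 1.3 Goals and Contributions of This Work

We determine when (1) can be inverted, and show that no other nondegenerate attention layer shares this property.

**Outline of the paper:**

- Section 2.1 proves invertibility for every attention mask and constructs a convergent decoder (Theorem 1).
- Section 2.2 finds the exact critical step size for the causal mask (Theorem 2), and its order without a mask (Proposition 3).
- Section 3 classifies the invertible multi-head layers (Theorem 5) and draws consequences for CRATE.

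All proofs are in Appendices A and B.

## 2 Exact Decoding via Contraction in a Curved Metric

**Notation.** Tokens are columns, $^*$ denotes the adjoint, $|\cdot|$ is the Euclidean norm, and logarithms are natural. A *mask* is a family of sets $N_i\subseteq[n]$ with $i\in N_i$. The *full* mask has $N_i=[n]$ and the *causal* mask has $N_i=[i]$. For $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, put

$$P_{ij}=\frac{e^{\langle x_i,x_j\rangle}}{\sum_{l\in N_i}e^{\langle x_i,x_l\rangle}},\qquad S(X)_i=\sum_{j\in N_i}P_{ij}x_j,\qquad T_\eta=\mathrm{Id}+\eta S .$$

The block (1) is $Z\mapsto Z+\eta\sum_kW_kS(U_k^*Z)$. If $W_k=U_k$ and $U=[U_1,\dots,U_K]$ has orthonormal columns, it is a direct sum of $K$ copies of $T_\eta$ and an identity map. We therefore study $T_\eta$ first. Changing the softmax temperature only conjugates $T_\eta$ by a dilation.

### 2.1 Subspace Self-Attention as a Diffeomorphism

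The Euclidean geometry of $T_\eta$ is unpromising. For the two tokens $x_1=(s,-1)$ and $x_2=(s,0)$, the derivative of the second output with respect to $x_2$ is

$$(1+\tfrac\eta2)I+\tfrac\eta4\begin{bmatrix}0&0\\ s&1\end{bmatrix}.$$

Letting $s\to\infty$ shows that $T_\eta$ is neither Lipschitz nor monotone for any $\eta>0$. However, the large entry is a shear and does not affect the determinant. The next theorem shows that, for small steps, such shears never combine to make the derivative singular.

**Theorem 1.** *Consider any mask with $|N_i|\le m$ for all $i$, where $m\ge2$, and let*

$$0<\eta\le\frac1{4\log(em)} .$$

1. *$T_\eta$ is a diffeomorphism of $\mathbb R^{p\times n}$.*
2. *For all $X,Y$ and $i$, the one-token equation*
$$T_\eta(x_1,\dots,x_{i-1},\xi,x_{i+1},\dots,x_n)_i=y_i \tag{2}$$
*has a unique solution $\xi=\Phi_Y(X)_i$. The iteration $X^{\ell+1}=\Phi_Y(X^\ell)$ converges geometrically to $T_\eta^{-1}(Y)$ from every $X^0$.*
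3. *Suppose $Y=T_\eta(X)$ and $\max_i|x_i|\le R$. Starting from $X^0=0$,*
$$\max_i|x_i^\ell-x_i|\le0.9^\ell Re^{\eta R^2}.$$
*Moreover, $T_\eta'(X)^{-1}$ has operator norm at most $10e^{\eta R^2}$ for the norm $\max_i|h_i|$.*

The proof measures a perturbation $h$ of a token $x$ in the Riemannian metric

$$|h|_x^2=e^{\eta|x|^2}\big(|h|^2+\eta\langle x,h\rangle^2\big). \tag{3}$$

Up to a constant, this is the metric induced by the feature map of the kernel $e^{\eta\langle x,y\rangle}$. A token of large norm can have a large effect on the others, but its perturbations also carry a large weight in (3). The two effects balance, and $\Phi_Y$ becomes a contraction.

Nonlinear Jacobi iterations such as (2) are classical (Ortega and Rheinboldt, 1970), as are state-dependent contraction metrics (Lohmiller and Slotine, 1998). What is new here is the estimate that connects (3) to attention.

**Remark (The step size of CRATE).** Yu et al. use $\eta=p/(n\varepsilon^2)$, where $\varepsilon$ is the quantization precision. With orthonormal heads, their compression step is therefore lossless whenever $n/\log(en)\ge4p/\varepsilon^2$.

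**Remark (Solving the one-token equation).** If the self-weight $q=P_{ii}$ is frozen, (2) is the optimality condition for the strongly convex function

$$\tfrac12|\xi-y_i|^2+\tfrac{\eta q}2|\xi|^2+\eta(1-q)\log\sum_{j\in N_i\setminus\{i\}}e^{\langle\xi,x_j\rangle}.$$

A consistent value of $q\in[0,1]$ can be found by bisection. The bound in Theorem 1 counts exact solves.

### 2.2 The Critical Step Size

For a strictly positive probability vector $P$ on $[n]$, let $H(P)$ and $V(P)$ be the mean and variance of $-\log P_j$ when $j\sim P$. These are its entropy and varentropy. With $q=P_n$, define

$$\Lambda(P)=\tfrac12\sqrt{q(1-q)V(P)}-\tfrac q2\big(H(P)+\log q\big)-q,\qquad \lambda_n=\sup_P\Lambda(P).$$

**Theorem 2.** *Use the causal mask, and let $p,n\ge2$ and $\eta>0$. If $\eta\lambda_n\le1$, then $T_\eta$ is a diffeomorphism. If $\eta\lambda_n>1$, it is not injective. For $n\ge55$,*

$$\log n-3\le16\lambda_n\le\log n+2 .$$

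In particular, the causal block with unit step is lossless for every context length up to $e^{14}$, which exceeds one million. It loses information at every length above $e^{19}$. At the length $1024$ used by CRATE-GPT, every step size up to $1.79$ is lossless.

A logarithmic restriction is also necessary without a mask.

**Proposition 3.** *Use the full mask, let $p\ge1$ and $n\ge4$, and put $L=\log(n-1)$. If $\eta>0$ and $\eta(L/4-\log L-3)>1$, then $T_\eta$ is not injective.*

Thus, for the full mask, the loss of injectivity occurs between $1/(4\log(en))$ and $(4+o(1))/\log n$.

## 3 Weight Tying via Invertibility

### 3.1 The Classification

We now allow arbitrary weights and use the full mask. A general multi-head attention map is

$$F(Z)_i=\sum_{k=1}^KO_k\sum_{j=1}^nP^k_{ij}z_j,\qquad P^k_{ij}=\frac{\exp(z_i^*A_kz_j)}{\sum_l\exp(z_i^*A_kz_l)} .$$

Here $A_k\in\mathbb R^{d\times d}$ is the query–key product of head $k$, and $O_k\in\mathbb R^{d\times d}$ is its output–value product.

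**Assumption 4.** *Each $A_k$ has rank $p\ge2$, and the row spaces of $A_1,\dots,A_K$ are linearly independent. Each $O_k$ has rank at most $p$, and $A_kO_k\ne0$.*

Almost every standard layer with $p\ge2$ and $Kp\le d$ satisfies this assumption. The last condition says that each head can modify its own keys. It excludes heads that write only to coordinates they never read. Those are additive coupling layers (Dinh et al., 2014), which are invertible whatever their scores.

**Theorem 5.** *Under Assumption 4, the following are equivalent.*

- *(a) For every $n\ge2$, there are arbitrarily small $\eta>0$ for which $\mathrm{Id}+\eta F$ is injective on $\mathbb R^{d\times n}$.*
- *(b) The layer has the form (1), that is, $A_k=U_kU_k^*$ and $O_k=W_kU_k^*$ with $U_k,W_k\in\mathbb R^{d\times p}$. Moreover, after reordering the heads,*
$$U_k^*W_k=c_kI\ \text{ with }c_k>0,\qquad U_k^*W_l=0\ \text{ for }k<l. \tag{4}$$
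- *(c) There is $c>0$ such that $\mathrm{Id}+\eta F$ is a diffeomorphism for all $n\ge2$ and $0<\eta\le c/\log(en)$.*

*In (c) one may take $c=1/(4\max_kc_k)$.*

The obstruction is feedback. At large scale, attention is sensitive only where a query is tied between two keys. If the resolution of one tie influences another, and these influences form a cycle, the Jacobian determinant can be made negative. Positive semidefinite scores prevent cycles among tokens. The first condition in (4) prevents a tie from acting negatively on itself, and the second prevents cycles among heads.

### 3.2 Consequences for White-Box Design

**Corollary 6.** *Let $p\ge2$, let $U=[U_1,\dots,U_K]$ have full column rank, and write $W=[W_1,\dots,W_K]$.*

1. *With $W=U$, the block (1) satisfies (a) if and only if the subspaces are mutually orthogonal and each $U_k$ is a scalar multiple of an orthonormal basis.*
2. *With $W=-U$, as in the derived CRATE decoder, it never satisfies (a).*
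3. *With the dual basis $W=U(U^*U)^{-1}$, it is a diffeomorphism for $0<\eta\le1/(4\log(en))$, however coherent the subspaces are.*

Small positive coherence is therefore enough to destroy global invertibility when $W=U$. The dual basis restores it with no additional parameters.

**Remark (Scope).** These results concern the attention block on its whole domain, without layer normalization or the sparsification step. A freely trained $W$ need not satisfy (4). The negative results use unbounded inputs, as they must: on a fixed ball, every smooth residual block is injective for a sufficiently small step.

## 4 Conclusions and Open Directions

The compression step of CRATE, with orthonormal heads, can be undone exactly for step sizes up to order $1/\log n$. Conversely, requiring invertibility at small steps recovers the equality of queries, keys and values that Yu et al. obtained from the coding rate. When the output matrix is also tied, it recovers orthogonality of the subspaces.

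Three questions remain open. Our bounds on the critical step for the full mask differ asymptotically by a factor of $16$. We have not shown that the conditioning factor $e^{\eta R^2}$ is optimal. Finally, Theorem 5 uses cycles among tokens, which the causal mask forbids, so the classification of causal layers needs a different argument.

---

# Appendix

We use two standard facts about a $C^1$ map $\psi:\mathbb R^N\to\mathbb R^N$.

- **(F1)** If $\psi$ is proper and $\psi'$ is everywhere nonsingular, then $\psi$ is a diffeomorphism. This is Hadamard's theorem (see Gordon, 1972).
- **(F2)** If $\det\psi'$ takes both a positive and a negative value, then $\psi$ is not injective. Indeed, a continuous injection of $\mathbb R^N$ into itself has constant local degree.

## A Technical Details for Section 2

**Notation for one row.** Fix $X$ and $i$. Let $\mathbb E$ denote expectation over $j\in N_i$ with weights $P_{ij}$. Give functions on $N_i$ the inner product $\langle u,v\rangle_P=\mathbb E[u_jv_j]$ and the norm $\|\cdot\|$. Put $\bar x=\mathbb Ex_j$ and define

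$$(Dv)_j=\langle v,x_j-\bar x\rangle,\qquad D^*u=\mathbb E[u_j(x_j-\bar x)].$$

The function $f=Dx_i$ equals $\log P_{ij}-\mathbb E\log P_{ij}$. Hence $\|f\|^2$ is the varentropy $V$ of the row. Differentiating the softmax in a direction $h=[h_1,\dots,h_n]$ gives

$$S'(X)[h]_i=\bar h+D^*Dh_i+D^*g,\qquad \bar h=\mathbb Eh_j,\quad g_j=\langle x_i,h_j\rangle. \tag{5}$$

Write $\psi_i(\xi)$ for the left side of (2). It equals $(1+\eta P_{ii})\xi$ plus a bounded function of $\xi$, so $\psi_i$ is proper.

### A.1 Companion to Section 2.1

**Proof of Theorem 1.** Lemma 7 below gives, for all $X$, $h$ and $i$,

$$|h_i|_{x_i}\le0.9\max_j|h_j|_{x_j}+e^{\eta|x_i|^2}\,\big|T_\eta'(X)[h]_i\big|. \tag{6}$$

Maximize over $i$ and use $|h_i|\le|h_i|_{x_i}$. This shows that $T_\eta'(X)$ is nonsingular and proves the stated bound on its inverse.

Taking $h$ supported on token $i$ in (6) shows that $\psi_i'$ is nonsingular. By (F1), equation (2) has a unique solution. The implicit function theorem shows that $\Phi_Y$ is smooth.

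Let $\xi=\Phi_Y(X)_i$ and $v=\Phi_Y'(X)[h]_i$. Apply (6) with $x_i$ replaced by $\xi$ and $h_i$ replaced by $v$. The last term vanishes, by differentiating (2). Thus $|v|_\xi\le0.9\max\{|v|_\xi,\max_{j}|h_j|_{x_j}\}$, and therefore

$$|v|_\xi\le0.9\max_j|h_j|_{x_j}. \tag{7}$$

Let $\delta$ be the Riemannian distance of (3). It dominates the Euclidean distance and induces the same topology, so it is complete. Put $\Delta(X,X')=\max_i\delta(x_i,x_i')$.

Given $\epsilon>0$, join each $x_j$ to $x_j'$ by a curve on $[0,1]$ of Riemannian speed at most $\Delta(X,X')+\epsilon$. Integrating (7) and letting $\epsilon\to0$ yields

$$\Delta(\Phi_Y(X),\Phi_Y(X'))\le0.9\,\Delta(X,X').$$

The fixed points of $\Phi_Y$ are exactly the preimages of $Y$. By Banach's theorem there is exactly one, and the iterates converge to it geometrically. So $T_\eta$ is a smooth bijection with nonsingular derivative.

Finally, if $|x|\le R$, the straight segment gives

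$$\delta(0,x)\le\int_0^Re^{\eta s^2/2}\sqrt{1+\eta s^2}\,ds\le Re^{\eta R^2}.$$

This proves the error bound. ∎

#### A.1.1 Auxiliary Lemmas

**Lemma 7.** *Under the hypotheses of Theorem 1, inequality (6) holds.*

**Proof.** Let $M=\max_j|h_j|_{x_j}$ and $\mu=m^\eta e^{-\eta|x_i|^2/2}M$.

*The other tokens.* We first show that

$$|\bar h|\le\mu,\qquad \sqrt\eta\,\|g\|\le\mu. \tag{8}$$

Put $r_j=|x_i-x_j|$. Since $|g_j|\le|\langle x_j,h_j\rangle|+r_j|h_j|$, the Cauchy–Schwarz inequality gives

$$\max\{|h_j|^2,\eta g_j^2\}\le(1+\eta r_j^2)\big(|h_j|^2+\eta\langle x_j,h_j\rangle^2\big)\le e^{\eta(r_j^2-|x_j|^2)}M^2 .$$

Because queries and keys coincide and $i\in N_i$,

$$r_j^2-|x_j|^2=-|x_i|^2+2\log(P_{ii}/P_{ij}).$$

Since $2\eta\le1$, Jensen's inequality gives $\mathbb E(P_{ii}/P_{ij})^{2\eta}\le(|N_i|P_{ii})^{2\eta}\le m^{2\eta}$. Taking expectations proves (8).

*The token itself.* Let $G=(I+\eta D^*D)^{-1}$ and $b=T_\eta'(X)[h]_i$. By (5),

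$$h_i=Gb+w,\qquad w=-\eta G(\bar h+D^*g).$$

The singular value decomposition of $D$ shows that $G$ has norm at most $1$, and that $GD^*$ and $DG$ have norm at most $1/(2\sqrt\eta)$. Hence $|Gb|_{x_i}\le e^{\eta|x_i|^2}|b|$, and (8) gives

$$|w|\le(\eta+\tfrac12)\mu. \tag{9}$$

For the radial component, put

$$u=Dw+g=(I+\eta DD^*)^{-1}g-\eta DG\bar h .$$

Then $\sqrt\eta\,\|u\|\le(1+\eta/2)\mu$. Also $w=-\eta(\bar h+D^*u)$ and $\langle x_i,\bar h\rangle=\mathbb Eg=\mathbb Eu$. It follows that $\langle x_i,w\rangle=-\eta\langle1+f,u\rangle_P$. Since $f$ is centered,

$$\sqrt\eta\,|\langle x_i,w\rangle|\le\eta\sqrt{1+V}\,(1+\eta/2)\mu. \tag{10}$$

*Constants.* Let $t=\log(em)\ge1.69$. Lemma 8 gives $1+V\le0.8t^2$. Thus $\eta\le0.15$, $\eta^2(1+V)\le0.05$, and $m^{2\eta}\le e^{1/2}<1.65$. By (9) and (10),

$$|w|_{x_i}^2\le1.65\,\big(0.65^2+0.05\cdot1.075^2\big)M^2\le0.81M^2 .$$

The triangle inequality gives (6). ∎

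The next estimate is a version of the known $\frac14\log^2m$ bound on varentropy (Reeb and Wolf, 2015).

**Lemma 8.** *Let $P$ be a positive probability vector with at most $m$ entries. Put $t=\log(em)$ and $\zeta_j=-\log P_j$. For every set $J$ of indices,*

$$\sum_{j\in J}P_j\zeta_j(\zeta_j-t)\le0.136\,t+0.2 .$$

*In particular, $V(P)\le t^2/4+0.136\,t+0.2$.*

**Proof.** A summand is positive only if $\zeta_j=t+y$ with $y>0$. It then equals $e^{-t}e^{-y}(ty+y^2)\le e^{-t}(t/e+4/e^2)$. Summing at most $m$ terms gives at most $t/e^2+4/e^3$. For the last claim, use $V\le\mathbb E(\zeta_j-t/2)^2$. ∎

### A.2 Companion to Section 2.2

**Proof of Theorem 2.** Under the causal mask, $T_\eta$ is block triangular with diagonal maps $\psi_i$. The first is $\psi_1(\xi)=(1+\eta)\xi$.

*The determinant.* Fix $i\ge2$, and put $q=P_{ii}$ and $\chi_j=\mathbf 1_{j=i}-q$. Then $\|\chi\|^2=q(1-q)$ and $\langle f,\chi\rangle_P=q(H+\log q)$. So the attention row $P$ satisfies

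$$\Lambda(P)=\tfrac12\big(\|f\|\|\chi\|-\langle f,\chi\rangle_P\big)-q. \tag{11}$$

By (5),

$$\psi_i'(x_i)=(1+\eta q)I+\eta D^*D+\eta(D^*\chi)x_i^* .$$

Let $\kappa=\eta/(1+\eta q)$ and $C=(I+\kappa DD^*)^{-1}$. The determinant formula for a rank-one update shows that $\det\psi_i'(x_i)$ has the sign of

$$1/\eta+q+\langle f,C\chi\rangle_P. \tag{12}$$

*Sufficiency.* Suppose $\eta\lambda_n\le1$. If $f=0$, then (12) is positive. Otherwise $f$ is a nonzero vector in the range of $D$, where the self-adjoint operator $2C-I$ has eigenvalues in $(-1,1)$. Hence

$$\langle f,C\chi\rangle_P=\tfrac12\langle f,\chi\rangle_P+\tfrac12\langle(2C-I)f,\chi\rangle_P>\tfrac12\big(\langle f,\chi\rangle_P-\|f\|\|\chi\|\big).$$

So (12) exceeds $1/\eta-\lambda_i$. Inserting entries that tend to zero into a probability vector shows that $\lambda_i\le\lambda_n$. Thus (12) is always positive. By (F1) every $\psi_i$ is a diffeomorphism, and by triangularity so is $T_\eta$.

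*Necessity.* Suppose $\eta\lambda_n>1$, and choose $P$ with $\Lambda(P)>1/\eta$. Define $f$ and $\chi$ from $P$, with $i=n$. By (11), $f\ne0$. Put $\nu=f/\|f\|+\chi/\|\chi\|$, and for $s>0$ take

$$x_j=\big(s+(f_j-f_n)/s,\ s(\nu_j-\nu_n),\ 0,\dots,0\big).$$

Then $\langle x_n,x_j\rangle=s^2+f_j-f_n$, so the last attention row is exactly $P$. Moreover,

$$DD^*=s^{-2}f\otimes f+s^2\,\nu\otimes\nu .$$

As $s\to\infty$, the operator $C$ tends to the orthogonal projection onto $\nu^\perp$. Let $\rho$ be the cosine of the angle between $f$ and $\chi$. If $\nu\ne0$, then

$$\langle f,C\chi\rangle_P\longrightarrow\|f\|\|\chi\|\Big(\rho-\frac{(1+\rho)^2}{2+2\rho}\Big)=\tfrac12\big(\langle f,\chi\rangle_P-\|f\|\|\chi\|\big).$$

The same limit holds if $\nu=0$, since then $\rho=-1$ and $C\to I$. Thus (12) tends to $1/\eta-\Lambda(P)<0$.

Fix a large $s$ and the first $n-1$ tokens. The determinant of $\psi_n'$ is negative at $x_n$. It is positive at $\xi=0$, where the attention row is uniform. By (F2), $\psi_n$ is not injective. No earlier output depends on the last token, so $T_\eta$ is not injective.

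*Upper bound on $\lambda_n$.* Let $n\ge55$, so that $t=\log(en)\ge5$. Put $y=-\log q$. By (11) and the arithmetic–geometric mean inequality,

$$\Lambda(P)\le\frac{\|t\chi-f\|^2}{4t}-q.$$

The function $t\chi-f$ is the centering of $-\log P_j+t\mathbf 1_{j=n}$. Bound its variance by the second moment about $t/2$, and apply Lemma 8 with $J=[n-1]$:

$$\|t\chi-f\|^2\le t^2/4+0.136\,t+0.2+e^{-y}(ty+y^2).$$

Therefore

$$\Lambda(P)\le t/16+0.044+e^{-y}\big(y/4+y^2/20-1\big).$$

Over $y\ge0$, the last term is maximized at $y=(\sqrt{109}-3)/2$, where it is less than $0.016$. Since $0.060<1/16$, we obtain $16\lambda_n\le t+1=\log n+2$.

*Lower bound on $\lambda_n$.* Take $P_1=1/2$, $P_n=1/4$, and $P_j=1/(4(n-2))$ otherwise. The function $\chi'_j=1/4-\mathbf 1_{1<j<n}$ has the same norm as $\chi$, and $\chi'_j-\chi_j=\mathbf 1_{j=1}-1/2$. By (11) and Cauchy–Schwarz,

$$\Lambda(P)\ge\tfrac12\langle f,\chi'-\chi\rangle_P-\tfrac14=\frac{\log(4(n-2))-4}{16}\ge\frac{\log n-3}{16}.\qquad∎$$

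**Proof of Proposition 3.** Place all tokens on a line through the origin, with $n-1$ of them at coordinate $a$ and one at $a+w$. This two-parameter family is invariant under $T_\eta$. With $\sigma$ the logistic function, the induced map is

$$(a,w)\longmapsto\Big((1+\eta)a+\eta w\,\sigma(aw-L),\ \ w+\eta w\big[\sigma(aw+w^2-L)-\sigma(aw-L)\big]\Big).$$

Its Jacobian determinant at the origin is $1+\eta$.

Now let $aw=L$ and $w^2=v:=\log L$. Put $r=1/4-\sigma'(v)$ and $b=\sigma(v)-1/2+2v\sigma'(v)$. Since $\sigma'(v)\le e^{-v}$, we have $b\le2$ and $1/4-1/L\le r\le1/4$. The Jacobian matrix is

$$\begin{bmatrix}1+\eta+\eta v/4&\eta(1/2+L/4)\\-\eta vr&1+\eta b-\eta Lr\end{bmatrix}.$$

Its determinant is

$$(1+\eta+\eta v/4)(1+\eta b)+\eta^2vr/2-(1+\eta)\eta Lr\le(1+\eta)\big(1+\eta(3+v-L/4)\big)<0 .$$

By (F2), $T_\eta$ is not injective on this family. ∎

## B Technical Details for Section 3

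**Notation for ties.** Call $(i,k)$ a *tie* of $Z$ if $j\mapsto z_i^*A_kz_j$ has more than one maximizer. Suppose the ties are $(i_a,k_a)$ for $a\in[r]$, and each has exactly two maximizers $j_a,j_a'$. Put $w_a=z_{j_a}-z_{j_a'}$. The derivative of the gap between the two tied scores is

$$\phi_a(h)=h_{i_a}^*A_{k_a}w_a+z_{i_a}^*A_{k_a}(h_{j_a}-h_{j_a'}).$$

Let $u_b\in\mathbb R^{d\times n}$ have $O_{k_b}w_b$ in column $i_b$ and zeros elsewhere. The *tie matrix* is $\Gamma_{ab}=\phi_a(u_b)$. Lemma 9 below shows that condition (a) of Theorem 5 forces $\det\Gamma\ge0$ for every such $Z$.

### B.1 Companion to Section 3.1

**Proof of Theorem 5.** The implication (c)⇒(a) is immediate.

**(b)⇒(c).** By Assumption 4, $U$ has full column rank. Use $X_k=U_k^*Z$ as coordinates, together with $d-Kp$ complementary coordinates per token. By (4), the layer sends

$$X_k\longmapsto T_{c_k\eta}(X_k)+\eta\sum_{l<k}U_k^*W_l\,S(X_l).$$

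It shifts the complementary coordinates by a function of $X_1,\dots,X_K$. The layer is thus triangular, and Theorem 1 applies to each $T_{c_k\eta}$.

**(a)⇒(b).** We exclude cycles among tokens, then cycles of length one, then cycles among heads.

*Step 1: each $A_k$ is symmetric positive semidefinite.* Suppose $A=A_k$ is not, and write $O=O_k$. Lemma 10 supplies a finite configuration in which every token scores some other token strictly above itself in head $k$. This property is open. After a small perturbation we may also assume:

- **(G1)** For each $i$ and $l$, the scores $z_i^*A_lz_j$ are distinct as $j$ varies. Also $z_i^*Az_j\ne0$ for $i\ne j$.
- **(G2)** $A_l^*z_j$ and $A^*z_i$ are linearly independent whenever $(j,l)\ne(i,k)$.
- **(G3)** $O^*A^*z_j$ and $A^*z_i$ are linearly independent whenever $j\ne i$.

Each condition fails only on a proper algebraic subset. For (G2) with $j=i$, this follows from the independence of the row spaces. The other cases use $\operatorname{rank}A_l\ge2$ and $AO\ne0$.

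The map sending each token to its maximizer in head $k$ has no fixed point, so it has a cycle of length $r\ge2$. Keep only this cycle. Label it $z_1,\dots,z_r$, with indices modulo $r$, so that $z_{a+1}$ is the maximizer for $z_a$.

Choose vectors $v_a\in E_a:=(A^*z_a)^\perp$ satisfying

$$z_b^*A_lv_a\ne0\ \text{ for }(b,l)\ne(a,k),\qquad z_{a-1}^*AOv_a\ne0,\qquad v_{a-1}^*Av_a\ne0. \tag{13}$$

Such a choice exists if none of these polynomials vanishes identically on $\prod_aE_a$. The first two are covered by (G2) and (G3). For the third, pick $v_a\in E_a$ with $Av_a\ne0$, which is possible since $\operatorname{rank}A\ge2$. If $Av_a$ were orthogonal to $E_{a-1}$, then $Av_a=\gamma A^*z_{a-1}$ with $\gamma\ne0$. This would give $0=z_a^*Av_a=\gamma z_{a-1}^*Az_a$, contradicting (G1).

Add the $r$ tokens $z_{a+1}'=z_{a+1}-\epsilon v_a$. For small $\epsilon>0$, (G1) puts the maximizers of each query, in each head, inside a single pair $\{z_{a+1},z_{a+1}'\}$. In head $l$, the score gap within that pair is

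$$\epsilon\,z_b^*A_lv_a\ \text{ for the query }z_b,\qquad \epsilon\,(z_b-\epsilon v_{b-1})^*A_lv_a\ \text{ for the query }z_b'.$$

By (13), the ties are exactly those of the queries $z_a$ in head $k$, with $w_a=\epsilon v_a$. The only possibly nonzero entries of the tie matrix are

$$\Gamma_{aa}=\epsilon^2(Ov_a)^*Av_a,\qquad \Gamma_{a,a+1}=\epsilon\,z_a^*AOv_{a+1}.$$

Consequently, as $\epsilon\to0$,

$$\epsilon^{-r}\det\Gamma\longrightarrow(-1)^{r-1}\prod_az_a^*AOv_{a+1}\ne0 .$$

Replacing $v_1$ by $-v_1$ preserves (13) and reverses the sign of this limit. One of the two choices contradicts Lemma 9.

We may now write $A_k=U_kU_k^*$ for every $k$, where $U$ has full column rank.

*Step 2: a two-token test.* Choose $w\in\mathbb R^d$ such that every $w^l:=U_l^*w$ is nonzero. Choose a nonempty set $\mathcal C$ of heads, and vectors $x^k\perp w^k$ for $k\in\mathcal C$. Set $x^l=2w^l$ for $l\notin\mathcal C$. Since $U^*$ is onto, some $x$ satisfies $U_l^*x=x^l$ for all $l$.

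For the tokens $z_1=x$ and $z_2=x-w$, the score gaps in head $l$ are $\langle x^l,w^l\rangle$ and $\langle x^l,w^l\rangle-|w^l|^2$. So the ties are exactly $(1,k)$ for $k\in\mathcal C$. Lemma 9 yields

$$\det\big[\langle x^k+w^k,\ U_k^*O_lw\rangle\big]_{k,l\in\mathcal C}\ge0. \tag{14}$$

*Step 3: the values are tied.* Take $\mathcal C=\{k\}$ and put $M=U_k^*O_k$. Since $x^k$ ranges over all of $(w^k)^\perp$, (14) forces $Mw$ to be a nonnegative multiple of $U_k^*w$. By density, $Mw\wedge U_k^*w=0$ for every $w$.

If $U_k^*w_0=0$, comparing $w$ with $w+w_0$ gives $Mw_0\wedge U_k^*w=0$ for all $w$. Since $p\ge2$, this implies $Mw_0=0$. Thus $M=CU_k^*$ for a $p\times p$ matrix $C$. Every nonzero vector is an eigenvector of $C$, so $C=c_kI$ with $c_k\ge0$. The assumption $A_kO_k\ne0$ gives $c_k>0$.

It follows that $\ker O_k\subseteq\ker U_k^*$. Since $\operatorname{rank}O_k\le p$, the two kernels are equal. Hence $O_k=W_kU_k^*$ with $U_k^*W_k=c_kI$.

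*Step 4: the heads can be ordered.* Put $B_{kl}=U_k^*W_l$. Draw an edge $k\to l$ when $k\ne l$ and $B_{kl}\ne0$. Suppose this graph has a directed cycle, and let $\mathcal C$ be a shortest one. There are then no other edges between its vertices.

Replace $w$ by $\epsilon w$ in (14), divide by $\epsilon^{|\mathcal C|}$, and let $\epsilon\to0$. The diagonal entries $c_k\langle x^k,w^k\rangle$ vanish, leaving

$$(-1)^{|\mathcal C|-1}\prod_{k\to l\text{ in }\mathcal C}\langle B_{kl}^*x^k,w^l\rangle\ge0 .$$

Since $p\ge2$, a generic choice of the $x^k$ makes $B_{kl}^*x^k$ and $x^l$ linearly independent on every edge. We can then choose $w^l\perp x^l$ so that every factor is nonzero. These choices are realized by some $w$, because $U^*$ is onto. Changing the sign of one $w^l$ reverses the product, a contradiction.

The graph is therefore acyclic, and a suitable ordering gives (4). ∎

#### B.1.1 Auxiliary Lemmas

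**Lemma 9.** *If some $Z\in\mathbb R^{d\times n}$ has a tie matrix with $\det\Gamma<0$, then $\mathrm{Id}+\eta F$ fails to be injective on $\mathbb R^{d\times n}$ for all sufficiently small $\eta>0$.*

**Proof.** Differentiating at $sZ$ gives

$$F'(sZ)[h]_i=\sum_kO_k\Big(\mathbb Eh_j+s^2\operatorname{Cov}\big(z_j,\ h_i^*A_kz_j+z_i^*A_kh_j\big)\Big),$$

where $j$ is drawn from row $i$ of head $k$ at $sZ$. As $s\to\infty$, each row converges to the uniform distribution on its maximizers, with error exponentially small in $s^2$. Up to an exponentially small error, therefore,

$$F'(sZ)=B+\frac{s^2}4\sum_{a=1}^ru_a\phi_a ,$$

where the operator $B$ does not depend on $s$. The entries grow only polynomially in $s$. So for small fixed $\eta$,

$$\det\big(I+\eta F'(sZ)\big)=\det(I+\eta B)\,\det\Big(I_r+\frac{\eta s^2}4\Gamma_\eta\Big)+o(1),$$

where $(\Gamma_\eta)_{ab}=\phi_a\big((I+\eta B)^{-1}u_b\big)$.

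For all sufficiently small $\eta$ we have $\det(I+\eta B)>0$, $\det\Gamma_\eta<0$, and $\det(I+\eta F'(0))>0$. The Jacobian determinant is then positive at $0$ and negative at $sZ$ for large $s$. Apply (F2). ∎

**Lemma 10.** *If $A$ is not symmetric positive semidefinite, there are finitely many vectors $z_i$ with $\max_jz_i^*Az_j>z_i^*Az_i$ for every $i$.*

**Proof.** If $x^*Ax<0$ for some $x$, take $x$ and $-x$.

Otherwise, the symmetric part of $A$ is positive semidefinite and its antisymmetric part is nonzero. Restrict to a plane on which the latter is nonzero. In a suitable basis $e_1,e_2$, the bilinear form has matrix

$$\begin{bmatrix}\alpha&1\\-1&\beta\end{bmatrix},\qquad \alpha,\beta\ge0 .$$

Replacing the basis by $se_1,\,e_2/s$ for a suitable $s$, we may assume $|\alpha-\beta|\le1$. The curve $z(\theta)=e_1\cos\theta+e_2\sin\theta$ then satisfies

$$z(\theta)^*Az'(\theta)=1+(\beta-\alpha)\sin\theta\cos\theta\ge\tfrac12 .$$

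On a sufficiently fine equally spaced grid of angles, each point scores its successor strictly above itself. ∎

### B.2 Companion to Section 3.2

**Proof of Corollary 6.** Assumption 4 holds in all three cases. The factors in Theorem 5(b) are unique up to $(U_k,W_k)\mapsto(U_kR_k,W_kR_k)$ with $R_k$ orthogonal, and this change preserves (4). So it suffices to test (4) on the given $U$ and $W$.

If $W=U$, then $U^*W$ is symmetric, so (4) holds exactly when $U^*U$ is block diagonal with scalar blocks. If $W=-U$, the diagonal blocks are negative definite, so (4) fails. If $W=U(U^*U)^{-1}$, then $U^*W=I$, so (4) holds with every $c_k=1$. ∎

## References

- A. Alcalde, G. Fantuzzi, E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602, 2024.
- J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.
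- L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. NeurIPS, 2023.
- W. B. Gordon. On the diffeomorphisms of Euclidean space. *American Mathematical Monthly* 79, 1972.
- Y. Hu, D. Zou, D. Xu. An in-depth investigation of sparse rate reduction in transformer-like models. NeurIPS, 2024.
- H. Jiang, N. Haghtalab. On surjectivity of neural networks: Can you elicit any behavior from your model? arXiv:2508.19445, 2025.
- H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
- W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.
- G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, E. Rodolà. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
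- J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
- D. Reeb, M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory* 61, 2015.
- J. Vuckovic, A. Baratin, R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.
- Y. Yu, S. Buchanan, D. Pai, T. Chu, Z. Wu, S. Tong, H. Bai, Y. Zhai, B. D. Haeffele, Y. Ma. White-box transformers via sparse rate reduction: Compression is all there is? arXiv:2311.13110, 2023.
- J. Zha, Y. Zhong, J. Zhang, R. Hartley, L. Zheng. Invertible attention. arXiv:2106.09003, 2021.
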